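# Global Optima of the Utility/Privacy Trade-off in Repeated Auctions: an ETH-Tight Exponent of 1/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder in repeated auctions discloses her value distribution through her bids. Boursier and Perchet proposed to trade her utility against the mutual information she leaks, computed local optima of the resulting non-convex program, and left global optima open. We determine how fast these can be approximated in second price auctions with a monopoly reserve, for values and bids in $[0,1]$, finitely many types and a fixed privacy weight $\lambda\in(0,1]$. Up to a factor polynomial in the input size, an $\varepsilon$-optimal policy can be computed in time $\exp(\tilde O(\varepsilon^{-1/5}))$, and in time $(2/\varepsilon)^{\tilde O(L^{1/3})}$ if the highest opposing bid has a density bounded by $L$. Under the Exponential Time Hypothesis (ETH), neither $1/5$ nor $1/3$ can be lowered. For general mechanisms accessed through a best response oracle, we show unconditionally that the exponent is $1/4$ instead of $1/5$.

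## 1 Introduction

An agent who acts on private information also reveals part of it. Boursier and Perchet (2020) model this with the Privacy Regularized Policy problem, in which the agent maximizes her utility minus $\lambda$ times the information that her action carries about her type. Their main application is to repeated auctions. There, the type is a value distribution and the action is a bid distribution, from which the seller computes a personalized reserve price.

With $K$ types, they reduce the problem to a non-convex program over $K+2$ actions and solve it by local methods. They leave the computation of global optima open. Exhaustive search over posteriors is exponential in $K$, so it is natural to ask which accuracy can be guaranteed, and at what cost, when $K$ is large. We answer this question for the auction problem.

**Private bidding.** Mutual information is a standard cost in rational inattention (Sims, 2003; Matějka and McKay, 2015), and Eilat et al. (2021) use it to measure privacy in mechanisms. Personalized reserves are studied by Paes Leme et al. (2016), and the bidder's response to them by Tang and Zeng (2018) and Nedelec et al. (2019). Our discretization uses an idea of the last two works: the bidder controls her reserve by keeping her bids below an equal revenue curve. These works have no privacy cost.

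**Complexity of information design.** Emek et al. (2012) show that the seller's signaling problem in second price auctions is NP-hard. Bruno and Vaccaro (2026) prove that the information bottleneck and the privacy funnel are NP-hard, even up to an inverse polynomial additive error. Hardness of approximation is also known for locally private channels (arXiv:2612.28090). These results concern other objectives. For the bidder's problem, we know of no earlier hardness result, nor of an approximation scheme that is polynomial in $K$.

**Contributions and organization.** Sections 2 and 3 describe the auction and the model, with values and bids in $[0,1]$ and the mutual information as privacy cost. Section 4 shows that, for fixed $\lambda\in(0,1]$ and under ETH, accuracy $\varepsilon$ cannot be reached in time $\exp(\varepsilon^{-1/5+\eta})$ times a polynomial, for any $\eta>0$. Section 5 gives an algorithm that attains the exponent $1/5$ up to logarithmic factors. Both results also give the optimal exponent $1/3$ in the density of the opposing bid.

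Section 6 deduces a fully polynomial scheme when $\lambda$ and the density bound are fixed. It also shows that methods that treat a general mechanism as a black box cannot do better than the exponent $1/4$. All proofs are in Appendix A.

## 2 Online repeated auctions

The bidder has a private type $k\in[K]$, drawn from a prior $p_0$. Each type is a value distribution on $[0,1]$, described by its nonincreasing quantile function $v_k:(0,1]\to[0,1]$. The highest opposing bid $Z\in(0,1]$ is independent of the bidder and has c.d.f. $G$.

An action is a bid distribution $\rho$ on $[0,1]$, with quantile function $b_\rho(q)=\max\{t:\rho([t,1])\ge q\}$. The bidder generates it by monotone transport: at quantile $q$ she has value $v_k(q)$ and bids $b_\rho(q)$. The seller observes $\rho$ and sets the monopoly reserve $r_\rho$, which is the smallest maximizer of $t\,\rho([t,1])$. In the lazy second price auction, the bidder's utility is
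$$
U_k(\rho)=\int_0^1\mathbb E\Big[\big(v_k(q)-\max(r_\rho,Z)\big)\,\mathbf 1\{b_\rho(q)\ge\max(r_\rho,Z)\}\Big]\,dq\in[-1,1].\tag{1}
$$

Boursier and Perchet write the utility with virtual bids, which agrees with (1) for regular bid distributions. Their experiment uses a one-parameter exponential family of types. Here the types are arbitrary distributions on $[0,1]$, and we make no hardness claim about that particular family.

## 3 Model

A policy draws an action $X$ given the type $Y\sim p_0$. For $\lambda\in(0,1]$, the Privacy Regularized Policy problem, written as a maximization, is
$$
\mathrm{OPT}=\sup_{X|Y}\ \mathbb E\,U_Y(X)-\lambda I(X;Y).\tag{PRP}
$$
We only consider policies with finitely many actions. This does not change the supremum (Boursier and Perchet, 2020, Theorem 2).

### 3.1 Toy example

Both of our lower bounds embed a linear problem with small stakes. Its value is, to first order, the maximum of a quadratic form.

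**Lemma 1.** *Let the action set $S\subset[-1,1]^n$ be compact with $S=-S$. Let the type $y\in\mathbb R^n$ have a symmetric law with finite support, and let the utility be $\Phi(y)+\lambda\alpha\,s^\top y$. Assume that $|\alpha s^\top y|\le\beta\le1$ for all actions and types, and set $Q=\max_{s\in S}\mathbb E(s^\top y)^2$. Then*
$$
\big|\mathrm{OPT}-\mathbb E\Phi(y)-\lambda\alpha^2Q/2\big|\le\beta^2\lambda\alpha^2Q/2 .
$$

### 3.2 General model

For a finitely supported distribution $\mu$ over actions, define
$$
\Psi(\mu)=\lambda\sum_k p_0^k\log\int e^{U_k(x)/\lambda}\,d\mu(x).
$$
Then $\mathrm{OPT}=\sup_\mu\Psi(\mu)$. Moreover, the policy in which type $k$ plays $x$ with probability proportional to $\mu(x)e^{U_k(x)/\lambda}$ has value at least $\Psi(\mu)$. These classical facts (Blahut, 1972) follow from $I(X;Y)=\min_\mu\mathbb E\,\mathrm{KL}(P_{X|Y},\mu)$ and the Gibbs variational principle.

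An instance $\mathcal I$ of the auction problem consists of $p_0$, $K$ finitely supported value distributions, a piecewise affine $G$ (jumps are allowed), $\lambda$, and an accuracy $\varepsilon\in(0,1]$. All data are rational, and $|\mathcal I|$ is their bit size. The output is an explicit policy, with finitely supported bid distributions, whose value is at least $\mathrm{OPT}-\varepsilon$.

Let $L\in[1,\infty]$ be the Lipschitz constant of $G$. The complexity of the problem is governed by
$$
m=\min\big\{(\lambda\varepsilon)^{-1/5},\ (L/\lambda)^{1/3}\big\}.\tag{2}
$$

## 4 A lower bound

ETH implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in deterministic time $2^{o(N)}$ (Impagliazzo et al., 2001).

**Theorem 1.** *Fix a rational $\lambda\in(0,1]$ and $\eta\in(0,1)$. Under ETH, no deterministic algorithm computes an $\varepsilon$-optimal policy for the auction problem in time*
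$$
(2/\varepsilon)^{O(m^{1-\eta})}\,|\mathcal I|^{O(1)}.
$$
*This holds even if the prior is uniform, $K=O(m)$, and the two terms in (2) are of the same order. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes such a policy in time polynomial in $|\mathcal I|$ and $1/\varepsilon$.*

In the construction, the opposing bid is concentrated near $n$ prices. For each price, the bidder decides whether to beat it when her own value is close to it. This event has probability of order $n^{-2}$ and the margin is of order $1/n$, so each decision has a stake of order $n^{-3}$. By Lemma 1, $n$ such decisions encode a sparse Max-Cut instance at the scale $n\cdot n^{-6}=n^{-5}$.

## 5 A matching algorithm

**Theorem 2.** *For all $\lambda,\varepsilon\in(0,1]$, an $\varepsilon$-optimal policy for the auction problem can be computed deterministically in time*
$$
\big(2/(\lambda\varepsilon)\big)^{O(1/\lambda+m\log^2(2m))}\,|\mathcal I|^{O(1)}.
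$$

For fixed $\lambda$, this is at most $\exp\big(O(\varepsilon^{-1/5}\log^3(2/\varepsilon))\big)\,|\mathcal I|^{O(1)}$.

### 5.1 Discrete bids

Once the reserve and the probability of clearing it are fixed, the bids at different quantiles can be chosen separately.

Split $(0,1]$ into $M$ equal cells and identify $v_k$ with its vector of cell averages. On $\mathbb R^M$, write $\langle x,v\rangle=\frac1M\sum_ix_iv_i$ and $|x|^2=\langle x,x\rangle$. Let $G^{-1}(t)=\min\{b\in[0,1]:G(b)\ge t\}$ and $B=\{G^{-1}(l/M):0\le l\le M\}$.

For $r\in[0,1]$ and $j\in[M]$, let $A(r,j)=\prod_{i=1}^MB_i$, where
$$
B_i=(B\cup\{r\})\cap[r,\,rj/i]\quad\text{for } i\le j,\qquad B_i=\{0\}\quad\text{for } i>j .
$$
Let $c_r(b)=\mathbb E[\max(r,Z)\mathbf 1\{Z\le b\}]$. For $a\in A(r,j)$, define
$$
x(a)=(G(a_i))_{i\le M},\qquad C(a)=\frac1M\sum_ic_r(a_i),\qquad \tilde U_k(a)=\langle x(a),v_k\rangle-C(a).
$$
Call $(r,j)$ *admissible* if $r=ib/j$ for some $i\le j$ and $b\in B$. There are $O(M^3)$ admissible pairs.

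**Lemma 2.** *(i) For $a\in A(r,j)$, the bid distribution $\rho_a=\frac1M\sum_i\delta_{a_i}$ satisfies $U_k(\rho_a)\ge\tilde U_k(a)$ for all $k$. Sorting $a$ in nonincreasing order keeps it in $A(r,j)$ and decreases no $\tilde U_k$.*

*(ii) For every bid distribution $\rho$, there are an admissible pair $(r,j)$ and $a\in A(r,j)$ such that $\tilde U_k(a)\ge U_k(\rho)-4/M$ for all $k$.*

### 5.2 One action at a time

The next lemma is a quantitative form of the vertex direction method for mixture likelihoods (see Lindsay, 1983).

**Lemma 3.** *Consider any action set with utilities in $[-1,1]$, and $\varepsilon\in(0,1]$. Suppose that, given positive weights $w$, an oracle returns an $\varepsilon$-maximizer of*
$$
F_w(a)=\lambda\log\sum_kw_ke^{U_k(a)/\lambda}.
$$
*Then $O(K/(\lambda\varepsilon^3))$ oracle calls yield a distribution $\mu$ with $\Psi(\mu)\ge\sup\Psi-6\varepsilon$.*

It remains to maximize $F_w$, with the utilities $\tilde U_k$, over a product set $A(r,j)$.

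### 5.3 An inequality for monotone sequences

Let $V_1\ge\dots\ge V_M$ be $[0,1]$-valued random variables on a finite probability space, and let $\|\cdot\|$ be the $L^2$ norm. Set $\xi_i=V_i-\mathbb EV_i$, and $T\delta=\frac1M\sum_i\delta_i\xi_i$ for $\delta\in\mathbb R^M$. For $J\subset[M]$, write $\delta_J^+=\max(\delta,0)\mathbf 1_J$ and $\delta_J^-=\min(\delta,0)\mathbf 1_J$.

**Lemma 4.** *Fix $\kappa\in(0,1]$. For every integer $2\le n\le M$, one can compute in polynomial time a partition of $[M]$ into intervals $J$ and a subspace $\mathcal W\subset L^2$, containing the constants and of dimension $O_\kappa(n\log^2n)$, such that for all $\delta\in\mathbb R^M$,*
$$
\operatorname{dist}(T\delta,\mathcal W)^2\le\kappa\Big[\sum_J\big(\|T\delta_J^+\|^2+\|T\delta_J^-\|^2\big)+\frac{|\delta|^2}{n^3}\Big].
$$

We apply this to the deviation $\delta$ from an optimal action. In a product set, each $\delta_J^\pm$ is itself a feasible deviation, so optimality controls the sum over $J$. The last term is the source of both exponents in (2).

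### 5.4 Maximization algorithm

Let $M=\lceil2/(\lambda\varepsilon)\rceil$, $n=\lceil2m\rceil$, $h=n+\lceil1/\lambda\rceil$ and $\kappa=10^{-5}$. Note that $2\le n\le M$.

Fix $w$ and $A=A(r,j)$. By Lemma 2(i), $F_w$ has a nonincreasing maximizer $a^*$ on $A$. Each $a\in A$ defines a posterior $\pi_a(k)\propto w_ke^{\langle x(a),v_k\rangle/\lambda}$. The algorithm runs the following steps for every value of the two guesses, and returns the final iterate with the largest $F_w$.

1. **Localize.** Guess the nonincreasing sequence $(\lfloor h\,x_i(a^*)\rfloor)_{i\le M}$. Let $A'$ be the product set of all $a\in A$ with this sequence. Discard the guess if $A'$ is empty, and otherwise pick $a^0\in A'$.
2. **Compute a subspace.** Work in $L^2(\pi_0)$, where $\pi_0=\pi_{a^0}$, and write $g_a=\pi_a/\pi_0$. Apply Lemma 4 to $V_i(k)=v_{k,i}$. Let $P$ be the orthogonal projection onto $\mathcal W$.
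3. **Fix the posterior on it.** Guess $\hat g\in\mathcal W$ with $\|\hat g-Pg_{a^*}\|\le\varepsilon$.
4. **Iterate.** For $\lceil\log_3(4/\varepsilon)\rceil$ steps, set
$$
g^t=\hat g+(\mathrm{Id}-P)g_{a^t},\qquad u^t=\sum_k\pi_0(k)g^t(k)v_k,\qquad a^{t+1}\in\arg\max_{a\in A'}\ \langle x(a),u^t\rangle-C(a).
$$

The maximization in step 4 is done coordinate by coordinate. Without the correction on $\mathcal W$, this step is the DC algorithm (DCA) of Tao and An (1997). Enumerating a low-dimensional eigenspace is also a classical idea (Vavasis, 1992; Arora et al., 2015). What is new is that $O(n\log^2n)$ guessed coordinates make the iteration contract towards the global optimum.

**Proposition 1.** *This algorithm returns a $3\varepsilon$-maximizer of $F_w$ on $A$, after trying $(2/(\lambda\varepsilon))^{O(h+n\log^2n)}$ guesses.*

## 6 Particular cases and general mechanisms

### 6.1 Bounded densities

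Theorem 2 has the following immediate consequence. It covers the uniform opponent of Boursier and Perchet, for which $L=1$.

**Corollary 1.** *For fixed $\lambda\in(0,1]$ and fixed $L<\infty$, an $\varepsilon$-optimal policy for the auction problem can be computed in time polynomial in $|\mathcal I|$ and $1/\varepsilon$.*

### 6.2 Black box mechanisms

A general mechanism offers the bidder a *menu* of pairs $(x,c)$. Here $x:[0,1]\to[0,1]$ is a nonincreasing winning probability, $c\in[0,1]$ is a payment, and type $k$ has utility $\int xv_k-c$. A *best response oracle* takes $u\in L^1(0,1)$ and returns a pair of the menu that maximizes $\int xu-c$. We only consider menus where such maximizers exist. DCA, with any restart rule, accesses the menu only through this oracle.

**Theorem 3.** *Fix $\lambda\in(0,1]$. For every menu, an $\varepsilon$-optimal policy can be computed with $K\exp(O(\varepsilon^{-1/4}))$ oracle calls. Conversely, for small $\varepsilon$, any randomized algorithm that returns such a policy with probability at least $2/3$ for every menu needs $\exp(\Omega(\varepsilon^{-1/4}))$ calls in the worst case, even if $K=O(\varepsilon^{-1/4})$.*

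Monotonicity of values and allocations is therefore not enough to reach the exponent $1/5$ in this model. Theorem 2 gains from the product structure given by Lemma 2.

## 7 Conclusion

For a fixed weight on the mutual information, global optima of the private bidding problem can be approximated in time subexponential in $1/\varepsilon$ and polynomial in the number of types. Under ETH, the exponents $1/5$ in the accuracy and $1/3$ in the opposing density are optimal. We do not know whether the term $1/\lambda$ in Theorem 2 is needed when $\lambda\to0$, nor what the exponents are for other $f$-divergences.

## A Proofs

### Proof of Lemma 1

For $|t|\le\beta\le1$,
$$
(1-\beta^2)t^2/2\le\log\cosh t\le\cosh t-1\le(1+\beta^2)t^2/2.
$$
By Jensen's inequality and the symmetry of $y$, every $\mu$ satisfies
$$
\Psi(\mu)-\mathbb E\Phi\le\lambda\log\max_{s\in S}\mathbb E\cosh(\alpha s^\top y)\le(1+\beta^2)\lambda\alpha^2Q/2.
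$$
If $s$ attains $Q$ and $\mu$ is uniform on $\{s,-s\}$, then
$$
\Psi(\mu)-\mathbb E\Phi=\lambda\,\mathbb E\log\cosh(\alpha s^\top y)\ge(1-\beta^2)\lambda\alpha^2Q/2.\qquad\square
$$

### Proof of Theorem 1

We use the following standard consequence of the quasi-linear PCP theorem (Dinur, 2007) and the linear-size reductions to bounded-degree Max-Cut (Papadimitriou and Yannakakis, 1991).

> There are an integer $D$, a rational $\theta>0$ and a polynomial-time map sending a 3-CNF formula with $N$ clauses to an integer $t_0$ and a multigraph $H=([n],E)$ of maximum degree at most $D$, with $n\le N(\log N)^{O(1)}$. The maximum cut $\mathrm{mc}(H)$ is at least $t_0$ if the formula is satisfiable, and at most $t_0-\theta n$ otherwise.

Set
$$
\varepsilon=\frac{\theta}{1024\lambda D^2n^5},\qquad\tau=n\varepsilon,\qquad z_j=1-\frac{2j-1}{4n}\quad(j\in[n]).
$$
We may assume that $E\neq\emptyset$ and that $n$ is large. In particular, $\tau\le1/(8n)$.

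*The opponent.* Draw $l$ uniformly in $[n]$, then $Z$ uniformly in $[z_l-\tau,z_l+\tau]$. Thus $L=1/(2n\tau)=\Theta(n^3)$, and both terms in (2) are $\Theta(n)$.

*The types.* Let $d$ be minimal with $2^{d-1}\ge|E|$. Assign to the edges distinct monomials $\chi_e$ of odd degree on $\{\pm1\}^d$. The type $\omega$ is uniform on $\{\pm1\}^d$, so $K=O(n)$. Let
$$
y=y(\omega)=\frac1D\sum_{e=\{i,j\}\in E,\ i<j}\chi_e(\omega)(\mathbf 1_i-\mathbf 1_j)\in[-1,1]^n .
$$
The law of $y$ is symmetric, and orthogonality gives $\mathbb E(s^\top y)^2=D^{-2}\sum_{\{i,j\}\in E}(s_i-s_j)^2$. This convex function has maximum $Q=4\,\mathrm{mc}(H)/D^2$, both on $[-1,1]^n$ and on $\{\pm1\}^n$.

The value of type $\omega$ is $z_j+y_j/(4n)$ on the block of quantiles $(\frac{j-1}{2n},\frac j{2n}]$, and $0$ on $(\frac12,1]$. This function is nonincreasing and takes values in $[0,1]$.

*All actions.* Fix $\rho$. The winning event in (1) does not depend on the type. Let $(1+s_j)/2$ be its probability given that $q$ is in block $j$ and $l=j$. This defines $s=s(\rho)\in[-1,1]^n$.

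The payment on winning is at least $Z$. Hence the contributions to (1) are bounded as follows.

- The quantiles $q>1/2$ contribute at most $0$, and so does block $j$ when $l<j$.
- Block $j$ with $l>j$ contributes at most $\frac1{2n^2}\big(z_j+\frac{y_j}{4n}-z_l\big)$.
- Block $j$ with $l=j$ contributes at most $\frac1{2n^2}\big(\frac{1+s_j}2\cdot\frac{y_j}{4n}+\tau\big)$.

Summing these bounds,
$$
U_\omega(\rho)\le\Phi(y)+\frac{s^\top y}{16n^3}+\frac\varepsilon2,\qquad\text{where}\quad\Phi(y)=\frac1{2n^2}\sum_{j<l}\Big(z_j+\frac{y_j}{4n}-z_l\Big)+\frac{\sum_jy_j}{16n^3}.\tag{3}
$$

*Specific actions.* For $s\in\{\pm1\}^n$, let $\rho_s$ bid $z_j+s_j/(8n)\in(\frac12,1)$ on block $j$, and $\frac12$ on $(\frac12,1]$. The price $\frac12$ has revenue $\frac12$ and every other price has a smaller one. The reserve is therefore $\frac12$, which is always below $Z$.

The bid $\frac12$ never wins. Almost surely, block $j$ wins exactly when $l>j$, or when $l=j$ and $s_j=1$. Hence
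$$
U_\omega(\rho_s)=\Phi(y)+\frac{s^\top y}{16n^3}.\tag{4}
$$

*The optimal value.* Apply Lemma 1 with $\alpha=1/(16\lambda n^3)$ and $\beta=\alpha n$. Use (3) with $S=[-1,1]^n$ for the upper bound, and (4) with $S=\{\pm1\}^n$ for the lower bound. Since $\Phi$ is affine, $\mathbb E\Phi=\Phi(0)$. The error term of Lemma 1 is $O(n^{-9})$, which is at most $\varepsilon/2$ for large $n$. We obtain
$$
\Big|\mathrm{OPT}-\Phi(0)-\frac{\mathrm{mc}(H)}{128\lambda D^2n^6}\Big|\le\varepsilon .
$$
A gap of $\theta n$ in $\mathrm{mc}(H)$ changes the last fraction by $8\varepsilon$. The value of an explicit policy can be computed within $\varepsilon$ in time polynomial in its size and in $n$. An $\varepsilon$-optimal policy therefore determines that fraction within $3\varepsilon$, and decides the formula.

The instance and $1/\varepsilon$ have size polynomial in $n$, which proves the last claim of the theorem. Finally, the running time in the statement would be $\exp(O(n^{1-\eta}\log n))=2^{o(N)}$, which contradicts ETH. $\square$

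### Proof of Lemma 2

(i) Among the $i$ largest of the entries $a_1,\dots,a_j$, one has index at least $i$. The $i$-th largest is thus at most $rj/i$, so the sorted vector is in $A(r,j)$. Sorting preserves $C$, and by the rearrangement inequality it decreases no $\langle x(a),v_k\rangle$.

Now let $a$ be sorted. If $r=0$, then $a=0$ and both utilities vanish. If $r>0$, the price $r$ has revenue $rj/M$ and lower prices have less. At most $rj/t$ entries reach a price $t>r$, so its revenue is at most $rj/M$. The reserve is therefore $r$, and (1) gives $U_k(\rho_a)=\tilde U_k(a)$.

(ii) Write $b=b_\rho$, $r_0=r_\rho$, $q_0=\rho([r_0,1])>0$ and $j=\lceil q_0M\rceil$. Then $qb(q)\le r_0q_0$ for all $q$, and
$$
U_k(\rho)=\int_0^{q_0}\big[v_k(q)G(b(q))-c_{r_0}(b(q))\big]\,dq.
$$
Let $b_i=b(i/M)$ for $i<j$, and $b_j=r_0$. Then $ib_i\le r_0j$, and $r_0\le b_i\le b(q)$ for every $q\le q_0$ in cell $i$.

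Let $b_i'$ be the largest element of $B$ that is at most $b_i$, so that $G(b_i')\ge G(b_i)-1/M$. Set $r=\max_{i\le j}ib_i'/j\le r_0$. Let $a_i=\max(b_i',r)\le b_i$ for $i\le j$, and $a_i=0$ for $i>j$. Then $(r,j)$ is admissible and $a\in A(r,j)$.

Payments do not increase on $(0,q_0]$, and the interval $(q_0,j/M]$ adds at most $1/M$. On a cell $i<j$, the winning probability drops by at most $G(b_{i-1})-G(b_i)+1/M$, where $b_0=1$. These cells lose at most $2/M$ in total, and cell $j$ loses at most $1/M$. $\square$

### Proof of Lemma 3

Replace the prior by $p_k=(1-\varepsilon)p_0^k+\varepsilon/K$. This changes every $\Psi(\mu)$ by at most $2\varepsilon$, so it suffices to be $2\varepsilon$-optimal for $p$.

Start from a Dirac mass. Given $\mu$, let $z_k=\int e^{U_k/\lambda}d\mu$ and call the oracle with $w_k=p_k/z_k$. Let $a$ be its answer, and $f_k=e^{U_k(a)/\lambda}/z_k$.

If $\sum_kp_kf_k\le1+\varepsilon$, stop. By Jensen's inequality, every $\mu'$ then satisfies
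$$
\Psi(\mu')-\Psi(\mu)\le\sup F_w\le\lambda\log(1+\varepsilon)+\varepsilon\le2\varepsilon .
$$

Otherwise, replace $\mu$ by $(1-t)\mu+t\delta_a$, with $t=\varepsilon^2/(8K)$. Scale $f$ down to $f'$ such that $\sum_kp_kf'_k=1+\varepsilon$. Then $f'_k\le2K/\varepsilon$, so $\sum_kp_k(f_k'-1)^2\le4K/\varepsilon$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, the objective increases by at least
$$
\lambda\sum_kp_k\log\big(1+t(f'_k-1)\big)\ge\lambda\big(t\varepsilon-4t^2K/\varepsilon\big)=\frac{\lambda\varepsilon^3}{16K}.
$$
As $|\Psi|\le1$, there are at most $32K/(\lambda\varepsilon^3)$ updates. $\square$

### Proof of Lemma 4

The increments of the sequence have a constant sign. Hence, for $i\le i'\le i''$,
$$
\|V_i-V_{i'}\|^2+\|V_{i'}-V_{i''}\|^2\le\|V_i-V_{i''}\|^2.\tag{5}
$$
Also, $\|\xi_i-\xi_{i'}\|\le\|V_i-V_{i'}\|$. Diameters below refer to the distance $\|V_i-V_{i'}\|$.

*The partition.* Let $\sigma_i=\max(\|\xi_i\|/2,1/n)\in[1/n,1/2]$. Cut $[M]$ greedily from the left: an interval that starts at $i$ contains all $i'\ge i$ with $\|V_i-V_{i'}\|\le\sigma_i$.

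To count the intervals, group their starting points $i$ according to the scale $t=2^l/n$ such that $\sigma_i\in[t,2t)$, and to the integer $\lfloor\mathbb EV_i/t\rfloor$. There are at most $\sum_t2/t\le4n$ groups. Two points of a group are at distance at most $4t+4t+t=9t$, while consecutive points of a group are at distance more than $t$. By (5), a group has at most $82$ points.

Now cut further at the multiples of $\lceil M/n\rceil$. This gives $N=O(n)$ intervals $J$, each with $|J|\le2M/n$. Let $i_J$ be the starting point of the greedy interval that contains $J$, and let $\sigma_J=\sigma_{i_J}$. Then $J$ has diameter at most $\sigma_J$, and $\|\xi_i-\xi_{i_J}\|\le\sigma_J$ for all $i\in J$.

Put $d_J=\frac1M\sum_{i\in J}|\delta_i|$ and $\Gamma=\sum_J\sigma_J^2d_J^2$. We claim that
$$
\Gamma\le2\sum_J\big(\|T\delta_J^+\|^2+\|T\delta_J^-\|^2\big)+2|\delta|^2/n^3.\tag{6}
$$
Suppose first that $\sigma_J=\|\xi_{i_J}\|/2$, and write $d_J=d_J^++d_J^-$ according to the sign of $\delta_i$. The triangle inequality gives
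$$
\|T\delta_J^\pm\|\ge d_J^\pm(\|\xi_{i_J}\|-\sigma_J)=\sigma_Jd_J^\pm,
$$
so $\sigma_J^2d_J^2\le2(\|T\delta_J^+\|^2+\|T\delta_J^-\|^2)$. Otherwise $\sigma_J=1/n$, and Cauchy–Schwarz gives $\sigma_J^2d_J^2\le2|\delta\mathbf 1_J|^2/n^3$. This proves (6).

*The subspace.* We use dyadic chaining, as in the Rademacher–Menshov inequality. Let $\kappa'=\kappa/8$ and $\ell=\lceil\log_2(N/\kappa')\rceil$. For $0\le l\le\ell$, cut each $J$ greedily into pieces of squared diameter at most $2^{-l}\sigma_J^2$. By (5), there are at most $2^l$ pieces. Let $f_l(i)$ be the first index of the piece that contains $i$. For $i\in J$,
$$
\xi_i=\xi_{\min J}+\sum_{l<\ell}\big(\xi_{f_{l+1}(i)}-\xi_{f_l(i)}\big)+\big(\xi_i-\xi_{f_\ell(i)}\big).\tag{7}
$$

Fix $J$ and $l<\ell$. The pair $(f_l,f_{l+1})$ is constant on each piece $I$ of the common refinement of the two partitions, and there are at most $3\cdot2^l$ such pieces. For $i\in I$, let
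$$
\zeta_{J,l,I}=\big(\xi_{f_{l+1}(i)}-\xi_{f_l(i)}\big)/\sigma_J.
$$
The later of the two indices lies between the earlier one and $i$. Both therefore lie in one piece of level $l$ or $l+1$, and $\|\zeta_{J,l,I}\|^2\le2^{-l}$.

The operator $\Sigma=\sum_{J,l,I}\zeta_{J,l,I}\otimes\zeta_{J,l,I}$ thus has trace at most $3\ell N$. Let $\mathcal W$ be spanned by the constants, the vectors $\xi_{\min J}$, and the eigenvectors of $\Sigma$ with eigenvalue above $\kappa'/\ell$. Its dimension is at most
$$
1+N+3\ell^2N/\kappa'=O_\kappa(n\log^2n).
$$

*The distance.* Substitute (7) into $T\delta$, which splits it into three parts.

- The first part lies in $\mathcal W$.
- The second is $\sum c_{J,l,I}\zeta_{J,l,I}$, where $c_{J,l,I}=\frac{\sigma_J}M\sum_{i\in I}\delta_i$ and $\sum c_{J,l,I}^2\le\ell\Gamma$. The quadratic form of $\Sigma$ is at most $\kappa'/\ell$ on unit vectors of $\mathcal W^\perp$. This part is therefore within distance $\sqrt{\kappa'\Gamma}$ of $\mathcal W$.
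- The third has norm at most $2^{-\ell/2}\sum_J\sigma_Jd_J\le\sqrt{2^{-\ell}N\Gamma}\le\sqrt{\kappa'\Gamma}$.

Hence $\operatorname{dist}(T\delta,\mathcal W)^2\le4\kappa'\Gamma$, and (6) concludes the proof. $\square$

### Proof of Proposition 1

Write $\mathbb E_*$ for the expectation under $\pi_{a^*}$, and $v$ for the random vector $k\mapsto v_k$. Let $u^*=\mathbb E_*v$ and $g^*=g_{a^*}$. For $a\in A$, define
$$
\delta(a)=x(a)-x(a^*),\qquad\varphi_a=\langle\delta(a),v-u^*\rangle/\lambda,\qquad R(a)=C(a)-C(a^*)-\langle\delta(a),u^*\rangle .
$$
A direct computation gives $F_w(a)-F_w(a^*)=\lambda\log\mathbb E_*e^{\varphi_a}-R(a)$. Since $\mathbb E_*\varphi_a=0$ and $a^*$ is a maximizer,
$$
F_w(a)\ge F_w(a^*)-R(a)\qquad\text{and}\qquad R(a)\ge\lambda\log\mathbb E_*e^{\varphi_a}\ge0.\tag{8}
$$
The function $R$ is separable: $R(a)=\frac1M\sum_iR_i(a_i)$ with $R_i(a_i^*)=0$. Changing one coordinate of $a^*$ in (8) shows that $R_i\ge0$ on $B_i$.

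By (8), it suffices to show that the correct guesses lead to $R\le3\varepsilon$.

*Step 1: $R$ controls the posterior.* On $A'$, any two allocations differ by at most $1/h\le\min(\lambda,1/n)$ in every coordinate. Hence $g^*\le e^2$, and $|\varphi_a|\le1$ for $a\in A'$.

We have $e^t\ge1+t+t^2/3$ on $[-1,1]$ and $\log(1+t)\ge3t/4$ on $[0,1/3]$. So (8) yields $\mathbb E_*\varphi_a^2\le4R(a)/\lambda$. Since also $\pi_0\le e^2\pi_{a^*}$,
$$
\|T\delta(a)\|^2=\lambda^2\operatorname{Var}_{\pi_0}(\varphi_a)\le e^2\lambda^2\,\mathbb E_*\varphi_a^2\le30\lambda R(a).\tag{9}
$$
Moreover, $g_a/g^*=e^{\varphi_a}/\mathbb E_*e^{\varphi_a}$ with $\mathbb E_*e^{\varphi_a}\ge1$, and $(e^t-1)^2\le3t^2$ on $[-1,1]$. Therefore
$$
\|g_a-g^*\|^2\le e^2\operatorname{Var}_*(e^{\varphi_a})\le3e^2\,\mathbb E_*\varphi_a^2\le90R(a)/\lambda.\tag{10}
$$

*Step 2: the last term of Lemma 4.* We claim that, for $a\in A'$,
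$$
|\delta(a)|^2/n^3\le\lambda(R(a)+\varepsilon).\tag{11}
$$
If $m=(\lambda\varepsilon)^{-1/5}$, the left side is at most $n^{-5}\le\lambda\varepsilon$.

Otherwise $G$ is $L$-Lipschitz and $n^3\ge8L/\lambda$. Then $G^{-1}(t)-G^{-1}(t')\ge(t-t')/L$ for $t\ge t'$, and consecutive points of $G(B_i)$ are at most $1/M$ apart. Fix $i\le j$, and let $x^*=G(a_i^*)$ and $x=G(a_i)$. Both bids are at least $r$, so
$$
R_i(a_i)=\int_{x^*}^{x}\big(G^{-1}(t)-u_i^*\big)\,dt .
$$
Suppose that $x>x^*$, and let $x^+$ be the point of $G(B_i)$ that follows $x^*$. The integral up to $x^+$ is nonnegative, which forces $G^{-1}(x^+)\ge u_i^*$. Hence $R_i(a_i)\ge(x-x^+)^2/(2L)$, and
$$
\delta_i(a)^2\le4LR_i(a_i)+2/M^2.
$$
The case $x<x^*$ is symmetric, and $\delta_i(a)=0$ for $i>j$. Averaging over $i$ and using $2/M^2\le\lambda\varepsilon$ gives (11).

*Step 3: deviations are close to $\mathcal W$.* Let $a\in A'$ and $\delta=\delta(a)$. Each $\delta_J^\pm$ equals $\delta(a')$, where $a'$ agrees with $a$ on the support of $\delta_J^\pm$ and with $a^*$ elsewhere. Each such $a'$ lies in the product set $A'$. The supports are disjoint and $R_i\ge0$, so the numbers $R(a')$ sum to at most $R(a)$.

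Apply (9) to each $a'$. Since $\mathcal W$ contains the constants, Lemma 4 and (11) give
$$
\operatorname{dist}\big(\langle\delta(a),v\rangle,\mathcal W\big)^2\le31\kappa\lambda\,(R(a)+\varepsilon).\tag{12}
$$

*Step 4: contraction.* Write $R^t=R(a^t)$ and $\delta=\delta(a^{t+1})$. As $a^*\in A'$, the choice of $a^{t+1}$ implies
$$
R^{t+1}\le\langle\delta,u^t-u^*\rangle=\mathbb E_{\pi_0}\big[(g^t-g^*)\langle\delta,v\rangle\big].
$$
Here $g^t-g^*=(\hat g-Pg^*)+(\mathrm{Id}-P)(g_{a^t}-g^*)$, and $|\langle\delta,v\rangle|\le1$. By Cauchy–Schwarz, (10) and (12),
$$
R^{t+1}\le\varepsilon+\sqrt{2790\,\kappa\,R^t(R^{t+1}+\varepsilon)}\le\varepsilon+\tfrac14\big(R^t+R^{t+1}+\varepsilon\big).
$$
Thus $R^{t+1}\le(R^t+5\varepsilon)/3$. Since $R^0\le2$, we get $R^t\le2\cdot3^{-t}+5\varepsilon/2$. This is at most $3\varepsilon$ at the last step.

*Number of guesses.* There are at most $(M+1)^h$ nonincreasing sequences of length $M$ in $\{0,\dots,h\}$. For the correct one, $\|Pg^*\|\le3$. So $\hat g$ can be taken from a grid of mesh $\varepsilon/\sqrt{\dim\mathcal W}$ in $[-3,3]^{\dim\mathcal W}$, in an orthonormal basis of $\mathcal W$. This grid has $(2/(\lambda\varepsilon))^{O(n\log^2n)}$ points. $\square$

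### Proof of Theorem 2

It suffices to reach accuracy $O(\varepsilon)$ for $\varepsilon\le1/3$, and then to divide $\varepsilon$ by an absolute constant.

Take as action set the disjoint union of the sets $A(r,j)$ over admissible pairs, with the utilities $\tilde U_k$. Proposition 1, applied to each pair, gives a $3\varepsilon$-maximizer of any $F_w$. Lemma 3 then gives an $18\varepsilon$-optimal distribution on this action set. By Lemma 2 and $4/M\le2\varepsilon$, its image $\mu$ under $a\mapsto\rho_a$ satisfies $\Psi(\mu)\ge\mathrm{OPT}-20\varepsilon$. We return the policy associated with $\mu$ in Section 3.2.

The number of oracle calls, the number of admissible pairs and the work per guess are polynomial in $|\mathcal I|$ and $M$. The running time therefore follows from the count in Proposition 1.

It remains to check that polynomially many bits of precision suffice.

- The distribution $\pi_0$ can be replaced by a rational one within a factor $1.01$ of it, which the constants in (9) and (10) allow. The partitions and the operator $\Sigma$ of Lemma 4 are then computed exactly.
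- The eigenvectors of $\Sigma$ are only used to bound its quadratic form on $\mathcal W^\perp$. An approximate diagonalization with threshold $\kappa'/(2\ell)$ gives this bound, with a dimension of the same order.
- Errors of order $\varepsilon$ in $u^t$, in $F_w$ and in the stopping test of Lemma 3 (with threshold $1+2\varepsilon$) add $O(\varepsilon)$ to the final error. So does a sufficiently fine rounding of the returned policy. $\square$

### Proof of Theorem 3

*Upper bound.* By Lemma 3, it suffices to find an $\varepsilon$-maximizer of $F_w$, where we may normalize $w$ to a probability.

The functions $t\mapsto\int_0^tx$ are concave and 1-Lipschitz, and vanish at $0$. They have a $\gamma$-net of size $\exp(O(\gamma^{-1/2}))$ in the uniform norm (Bronshtein, 1976). Every $v_k$ is a mixture of indicators of intervals $(0,t]$. So each $x$ has a net element $x'$ with $|\int(x-x')v_k|\le\gamma$ for all $k$.

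For each $x'$ in the net, let $\pi'(k)\propto w_k\exp(\int x'v_k/\lambda)$. Query the oracle at $\sum_k\pi'(k)v_k$, and call its answer $a'$.

Let $a=(x,c)$ be any action, with posterior $\pi$ defined in the same way, and let $x'$ be its net element. The Gibbs variational principle and the optimality of $a'$ give
$$
F_w(a')\ge\sum_k\pi'(k)U_k(a)-\lambda\,\mathrm{KL}(\pi',w)=F_w(a)-\lambda\,\mathrm{KL}(\pi',\pi).
$$
By Hoeffding's lemma, $\mathrm{KL}(\pi',\pi)\le\gamma^2/(2\lambda^2)$. With $\gamma=\sqrt{\lambda\varepsilon}$, the best of the answers is an $\varepsilon$-maximizer of $F_w$.

*Lower bound.* We hide a random vector outside a convex body, as in Brieden et al. (2001).

Fix a smooth $\psi$ with compact support in $(0,1)$, such that $|\psi''|\le1$ and $\psi(1/4)=-\psi(3/4)=c_0>0$. For $s\in[-1,1]^n$, let
$$
x_s(q)=1-q+\frac1n\sum_{j=1}^ns_j\psi'(nq-j+1).
$$
This function is nonincreasing from $1$ to $0$. A set $S\subset[-1,1]^n$ defines the menu $\{(x_s,0):s\in S\}$.

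Take a uniform prior on the $2n$ types $\mathbf 1\{q\le(j-\frac34)/n\}$ and $\mathbf 1\{q\le(j-\frac14)/n\}$, for $j\in[n]$. Up to terms that do not depend on $s$, their utilities are $\pm c_0s_j/n^2$. For $\omega$ uniform in $\{\pm1\}^n$, let
$$
S_0=\{s:\|s\|_\infty\le1,\ \|s\|_2\le\sqrt n/4\},\qquad S_\omega=S_0\cup\{\pm\omega/2\}.
$$
Lemma 1 applies with $y=\pm\mathbf 1_j$ and $\alpha=\beta=c_0/(\lambda n^2)$. We have $Q=1/16$ for $S_0$ and $Q=1/4$ for $S_\omega$. For large $n$, the two optimal values differ by at least $c_0^2/(16\lambda n^4)$, which exceeds $\varepsilon$ for a suitable $n=\Theta(\varepsilon^{-1/4})$. No policy is then a correct output for both menus.

A query amounts to maximizing a linear form $g^\top s$. Let the oracle return a fixed maximizer over $S_0$ whenever that point is optimal. The support function of an intersection of convex bodies with a common interior point is the infimal convolution of their support functions. So there is a decomposition $g=g'+g''$, of the kind used by Montgomery-Smith (1990), with
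$$
\max_{s\in S_0}g^\top s=\|g'\|_1+\sqrt n\,\|g''\|_2/4 .
$$
If $\pm\omega/2$ does strictly better, then $|\omega^\top g''|>\sqrt n\,\|g''\|_2/2$. By Hoeffding's inequality, this has probability at most $2e^{-n/8}$.

Run an algorithm that makes $N$ calls on both menus, with the same random bits. Its queries on $S_0$ do not depend on $\omega$, so the two runs differ with probability at most $2Ne^{-n/8}$. If it succeeds on each menu with probability at least $2/3$, the runs must differ with probability at least $1/3$. Hence $N\ge e^{n/8}/6$. $\square$
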